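\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\calB{\mathcal B}
\def\calC{\mathcal C}
\def\calE{\mathcal E}
\def\calN{\mathcal N}
\def\calR{\mathcal R}
\def\calS{\mathcal S}
\def\calW{\mathcal W}
\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Transport Cost of Reflected Schrödinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schrödinger bridges with a reflected reference process can now be trained on images, and the trained models have been observed to move their inputs less than unreflected ones.
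However, reflection changes the coupling that is being learned, and no theory says whether the new coupling is closer to optimal transport.
In this article, we compare the two exact bridges on the unit cube in any dimension.
For all positive Lipschitz densities, reflection lowers the mean square distance when the noise level $\sigma$ is small.
The gain is asymptotic to $\sigma^3$ times an explicit boundary integral times a universal constant, which lies between $0.027$ and $0.058$.
We also find the leading terms of the saving in control cost and of the KL divergence between the two couplings.
The comparison is reversed at large noise, and for black-and-white data it is reversed at every noise level.
\end{abstract}

\section{Introduction}
Schrödinger bridges (SB) have become a standard tool for translating between unpaired datasets \citep{shi2023,debortoli2024}.
An SB is an entropic regularization of optimal transport (OT) \citep{leonard2014}, so it tends to pair each sample with a similar one.
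This similarity is commonly measured by the mean square distance (MSD) between the two endpoints.

When the data lie in the unit cube, the Brownian reference process may be replaced by a reflected Brownian motion (RBM), which keeps all samples in the domain.
\citet{haggbom2026} give an efficient way to train the resulting bridge and compare it with the unreflected one at the same noise level $\sigma$.
The reflected model has the lower MSD in all four of their image translation tasks.
This could be an effect of training, but the two algorithms also have different targets.
We therefore ask: \emph{does reflection lower the transport cost of the exact Schrödinger bridge?}

There is no obvious answer.
Reflection shortens the displacements of the reference process, but the unreflected bridge must also begin and end in the cube.
Moreover, it is the unreflected bridge whose objective contains the MSD.
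For regular densities the two transport costs turn out to agree up to order $\sigma^2$, which is as far as general first-order expansions go.

Our goal in this paper is to compute the next term for both bridges.
It has order $\sigma^3$ and comes from a layer of width $\sigma$ along the faces.
The data enter both terms through the same boundary integral, so the comparison reduces to two universal constants.
They are $0.5319\ldots$ with reflection and less than $0.505$ without, and reflection wins (Theorem~\ref{thm:main}).
For black-and-white data, in contrast, reflection is exactly equivalent to raising the noise level, and it loses (Proposition~\ref{prop:reversal}).

\paragraph{Notation}
The marginals $\pi_0,\pi_1$ are probability measures on $D=[0,1]^d$, and $\calW$ is their 2-Wasserstein distance.
When they have densities $\rho_0,\rho_1$, we put $H_j=\int\rho_j\log\rho_j$.
We use the same symbol for a coupling and its density.
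The density of $\calN(0,\sigma^2I_d)$ is $G_\sigma$, the standard normal density on $\bR$ is $G$, and $\bar\Phi(s)=\int_s^\infty G$.
The group generated by the reflections in the faces of $D$ is $\Gamma$; its elements act by $y_i\mapsto\pm y_i+2k_i$ with $k\in\bZ^d$.
A superscript $r$ marks the reflected version of a quantity.
Constants $c,C>0$ may depend on $d$ and the marginals, but not on $\sigma$.

\section{Related work}
\subsection{Small-noise expansions of entropic optimal transport}
The first-order term of the entropic cost was identified by \citet{adams2011}, \citet{erbar2015} and \citet{pal2024}.
\citet{conforti2021} and \citet{chizat2020} obtained the second-order term, which is the integrated Fisher information of the Wasserstein geodesic, whenever this is finite.
\citet{malamut2023} separated the transport cost from the entropy.
In our notation, they showed that it is $\calW^2+d\sigma^2+o(\sigma^2)$ under a finite Fisher information assumption.

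A density that is positive on the closed cube has infinite Fisher information as a density on $\bR^d$.
The second-order expansions therefore do not apply to the unreflected bridge.
They do apply to the entropic cost of the reflected bridge, but this does not determine its MSD, because the reflected cost function is not quadratic.

We borrow two ideas from this literature.
One is to differentiate the dynamic formulation in the noise level \citep{conforti2021,malamut2023}.
The other is to approximate the bridge by a nearly Gaussian kernel built from the Kantorovich potentials \citep{pal2024}; see also \citet{mulcahypal2026} for diffusion approximations.

\subsection{Reflected bridges}
The reflected Schrödinger problem was studied by \citet{caluya2021} and used for generative modeling by \citet{deng2024}.
On the cube, the transition density of RBM is a sum of Gaussians, which \citet{lou2023} and \citet{haggbom2026} exploit for training.
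\citet{nilsson2025} prove large deviation principles for reflected SBs at small noise.
These work on the exponential scale, where the reflected and unreflected kernels on the cube agree.
At large noise, \citet{mulcahy2026} expands SBs in the spectrum of the reference process.
We know of no earlier theorem comparing the transport costs of the two bridges.

\section{Schrödinger bridges on the cube}
\label{sec:background}
In this section we define the two bridges and state the published results that we use.

The unreflected and reflected reference processes have the time-one transition densities
\[
k(x,y)=G_\sigma(x-y),\qquad k^r(x,y)=\sum_{g\in\Gamma}G_\sigma(x-gy).
\]
The endpoint coupling $\Pi$ of the unreflected SB is the unique minimizer of
\begin{equation}\label{eq:static}
\KL(\Pi\,\|\,\pi_0\otimes\pi_1)-\int\log k\,d\Pi
\end{equation}
among couplings of $\pi_0$ and $\pi_1$.
Since $k$ is positive and continuous on $D\times D$, there are positive continuous functions $h_0,h_1$ such that \citep{nutz2022}
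\begin{equation}\label{eq:system}
\frac{d\Pi}{d(\pi_0\otimes\pi_1)}=\frac{k(x,y)}{h_0(x)h_1(y)},\qquad
h_0(x)=\int\frac{k(x,y)}{h_1(y)}\,d\pi_1(y),\qquad
h_1(y)=\int\frac{k(x,y)}{h_0(x)}\,d\pi_0(x).
\end{equation}
The \emph{transport cost} and, for marginals with bounded densities, the \emph{control cost} are
\[
M=\int|x-y|^2\,d\Pi,\qquad \calC=\int\log\frac{\Pi(x,y)}{\rho_0(x)k(x,y)}\,d\Pi .
\]
The per-dimension MSD is $M/d$, and $\calC$ is the KL divergence of the SB from the reference process started at $\pi_0$.
Replacing $k$ by $k^r$ defines $\Pi^r$, $M^r$ and $\calC^r$, and \eqref{eq:system} remains valid.

The control cost has a dynamic formulation \citep{chen2016,gigli2020}.
For marginals with bounded densities on $D$,
\begin{equation}\label{eq:dynamic}
\calC=\frac{H_1-H_0}{2}+\inf\int_0^1\!\!\int\Big(\frac{|v_t|^2}{2\sigma^2}+\frac{\sigma^2}{8}|\nabla\log\rho_t|^2\Big)\rho_t\,dx\,dt .
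\end{equation}
The infimum is over weak solutions of $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ on $\bR^d$ that have bounded densities and join $\rho_0$ to $\rho_1$.
The same formula gives $\calC^r$ when $\bR^d$ is replaced by $D$, with no flux through the boundary.
Both cases are covered by \citet{gigli2020}, since $\bR^d$ and $D$ are $\mathrm{RCD}^*(0,d)$ spaces.

Finally, we need regularity of OT on the torus \citep{cordero1999}.
For positive Hölder continuous densities of equal mass on $\bR^d/2\bZ^d$, the optimal map is unique and is induced by $T=\nabla u$.
Here $u$ is convex, $u-|x|^2/2$ is periodic, $u\in C^{2,\beta}$ for some $\beta>0$, and
\begin{equation}\label{eq:MA}
\rho_1(T(x))\det\nabla^2u(x)=\rho_0(x).
\end{equation}
We apply this to the $\Gamma$-invariant extensions of two densities on $D$, a reflection argument also used by \citet{jhaveri2019}.
Then $T$ restricts to the OT map on $D$ and sends each face onto itself (Appendix~\ref{app:map}).

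\section{The effect of reflection}

\subsection{Densities at small noise}
For $x$ in a face $\{x_i=0\}$ or $\{x_i=1\}$, let $a(x)=\partial_iT_i(x)>0$ be the factor by which $T$ stretches the normal direction.
The data enter our expansions through
\[
\calB=\int_{\partial D}\frac{\rho_0}{\sqrt a}\,dS>0 .
\]
In dimension one, $\calB=\sqrt{\rho_0(0)\rho_1(0)}+\sqrt{\rho_0(1)\rho_1(1)}$.
The two universal constants are
\[
\kappa^r=\frac{4}{3\sqrt{2\pi}}=0.5319\ldots
\]
and
\begin{equation}\label{eq:kappa}
\kappa=\frac1{\sqrt{2\pi}}+\sup_h\Big\{2\int_0^\infty\big(h\bar\Phi-h+\log(1+h)\big)ds-\int_0^\infty\!\!\int_0^\infty h(s)h(t)G(s-t)\,ds\,dt\Big\}.
\end{equation}
The supremum is over compactly supported $h$ on $[0,\infty)$ for which $\log(1+h)$ is bounded.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $\rho_0,\rho_1$ be Lipschitz and strictly positive on $D$.
As $\sigma\to0$, the following hold:
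\begin{enumerate}[(i)]
\item The transport costs satisfy
\begin{align*}
M&=\calW^2+d\sigma^2-\kappa\,\calB\,\sigma^3+o(\sigma^3),\\
M^r&=\calW^2+d\sigma^2-\kappa^r\calB\,\sigma^3+o(\sigma^3),
\end{align*}
and $0.027<\kappa^r-\kappa<0.058$.
In particular, $M^r<M$ for all sufficiently small $\sigma$.
\item The control costs satisfy $\calC-\calC^r=\kappa\,\calB\,\sigma+o(\sigma)$.
\item There is a universal constant $\lambda>0$ such that $\KL(\Pi^r\,\|\,\Pi)=\lambda\,\calB\,\sigma+o(\sigma)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proofs} contains the proof, which has three steps.
First, we show that $\Pi^r$ is within $o(\sigma)$ of an explicit kernel in squared Hellinger distance.
The boundary layer has mass of order $\sigma$, so this determines $\Pi^r$ inside the layer.
Second, we write $\calC-\calC^r$ as a variational problem under $\Pi^r$.
Freezing the tangential coordinates reduces it to a problem on the half-line, which gives (ii) and (iii) without any estimate on the unreflected potentials.
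Third, we differentiate in $\sigma$.
This is allowed because \eqref{eq:dynamic} makes the remainder, after multiplication by $\sigma^2$, a concave function of $\sigma^4$.

\subsection{Debiased costs}
Write $\calC_{ij}$ for the control cost from $\pi_i$ to $\pi_j$.
Then
\[
\calS=\sigma^2(\calC_{01}+\calC_{10}-\calC_{00}-\calC_{11})
\]
is the Sinkhorn divergence, a standard estimator of $\calW^2$.
Its bias is $O(\sigma^4)$ under finite Fisher information \citep{chizat2020}.
On the cube this accuracy is in general lost, and reflection restores it.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main},
\[
\calS=\calW^2-\kappa\sigma^3\int_{\partial D}\rho_0\,\big(1-a^{-1/2}\big)^2dS+o(\sigma^3),\qquad \calS^r=\calW^2+O(\sigma^4).
\]
\end{corollary}
\begin{proof}
The second formula follows from \eqref{eq:Rr} in the appendix, as in \citet{chizat2020}.
By \eqref{eq:MA}, the map $T$ pushes $(\rho_0/a)\,dS$ forward to $\rho_1\,dS$ on each face.
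Hence $\calB_{10}=\calB_{01}$, $\calB_{00}=\int_{\partial D}\rho_0\,dS$ and $\calB_{11}=\int_{\partial D}(\rho_0/a)\,dS$.
Now apply Theorem~\ref{thm:main}(ii) to the four terms.
\end{proof}

\subsection{Black-and-white data and large noise}
We next give two regimes in which the comparison goes the other way.
Let $\Sigma_0,\Sigma_1$ be the covariance matrices of the marginals.
We assume that $V=\operatorname{tr}(\Sigma_0\Sigma_1)$ is positive, since otherwise all couplings have the same transport cost.
Define $\tilde\sigma$ by
\begin{equation}\label{eq:effective}
e^{-1/(2\tilde\sigma^2)}
=\frac{\sum_{j\in\bZ}e^{-(2j+1)^2/(2\sigma^2)}}{\sum_{j\in\bZ}e^{-(2j)^2/(2\sigma^2)}}
=\frac{\sum_{j\in\bZ}(-1)^je^{-\pi^2\sigma^2j^2/2}}{\sum_{j\in\bZ}e^{-\pi^2\sigma^2j^2/2}} .
\end{equation}
The second equality is Poisson summation, and it shows that the ratio is less than one.

\begin{proposition}\label{prop:reversal}
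Let $\pi_0,\pi_1$ be any marginals on $D$ with $V>0$.
\begin{enumerate}[(i)]
\item If both are supported on $\{0,1\}^d$, then $\Pi^r$ at noise $\sigma$ equals $\Pi$ at noise $\tilde\sigma$, and $\tilde\sigma>\sigma$.
Consequently $M^r>M$ for every $\sigma>0$.
\item In general, $M^r>M$ for all sufficiently large $\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\bar x,\bar y$ be the centered variables, so that $V=\int(\bar x\cdot\bar y)^2\,d(\pi_0\otimes\pi_1)$.

(i) The kernel $k^r$ factorizes over coordinates.
On $\{0,1\}^2$, each factor takes one value on the diagonal and one off it, and their ratio is \eqref{eq:effective}.
Hence $k^r$ is a constant multiple of $G_{\tilde\sigma}(x-y)$ on the vertices, and the couplings coincide.
The first numerator in \eqref{eq:effective} equals $e^{-1/(2\sigma^2)}\sum_je^{-2j^2/\sigma^2}\cosh(2j/\sigma^2)$, so $\tilde\sigma>\sigma$.
By \eqref{eq:system},
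\[
\KL(\Pi\,\|\,\Pi^r)+\KL(\Pi^r\,\|\,\Pi)=\tfrac12(\sigma^{-2}-\tilde\sigma^{-2})(M^r-M).
\]
If $\Pi=\Pi^r$, then $x\cdot y$ is, $\pi_0\otimes\pi_1$-almost everywhere, a function of $x$ plus a function of $y$.
It is then orthogonal to $\bar x\cdot\bar y$, which gives $V=0$.
Thus the left-hand side is positive.

(ii) Let $M_\infty$ be the transport cost of $\pi_0\otimes\pi_1$.
Poisson summation gives $k^r=1+O(e^{-\pi^2\sigma^2/2})$ uniformly.
Comparing with the product coupling in \eqref{eq:static} and using Pinsker's inequality, we get $M^r=M_\infty+O(e^{-\pi^2\sigma^2/4})$.
For the unreflected bridge, put $\tau=1/(2\sigma^2)$ and assume $\tau d\le1$.
The coupling $(1+\tau\,\bar x\cdot\bar y)\,\pi_0\otimes\pi_1$ has transport cost $M_\infty-2\tau V$.
Its KL divergence from the product is at most its $\chi^2$ divergence $\tau^2V$.
Using it in \eqref{eq:static} gives $\tau M\le\tau^2V+\tau(M_\infty-2\tau V)$, that is, $M\le M_\infty-V/(2\sigma^2)$.
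\end{proof}

In particular, $M-M^r$ changes sign as $\sigma$ grows for every pair of densities in Theorem~\ref{thm:main}.

\subsection{Limitations}
Theorem~\ref{thm:main} is asymptotic for fixed marginals, and we do not quantify how small $\sigma$ must be.
It does not cover densities that vanish or blow up at the boundary.
The constant $\kappa$ is characterized by \eqref{eq:kappa} and bounded explicitly, but we have no closed form for it.
All our results concern exact bridges, and say nothing about the errors of training or time discretization.

\section{Examples}

\subsection{Uniform marginals}
Let both marginals be uniform, so that $\calW=0$ and $\calB=2d$.
The reflected bridge is the stationary RBM, and its cosine series gives
\[
\frac{M^r}{d}=\frac16-\frac{16}{\pi^4}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2\sigma^2j^2/2}}{j^4}=\sigma^2-\frac{8\sigma^3}{3\sqrt{2\pi}}+o(\sigma^3).
\]
This is an independent check of $\kappa^r$.
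For the unreflected bridge, the theorem gives $M/d=\sigma^2-2\kappa\sigma^3+o(\sigma^3)$.
Both couplings are products over coordinates, so the gain per dimension does not depend on $d$.

\subsection{Images}
\citet{haggbom2026} use $\sigma=1$ for MNIST and EMNIST, and report an MSD of $0.091$ with reflection and $0.103$ without in the forward direction.
On the unit cube, $\sigma=1$ gives $\tilde\sigma\approx4.17$.
If these images were exactly black and white, the exact bridges would therefore be ordered in the opposite way to the trained models.
The images are only approximately binary, so this suggests, but does not prove, that the reported gap comes from the approximation of the bridges.

For a finite dataset, the possible gain is small in any case.
If $\pi_0$ has $n$ atoms, using an OT plan in \eqref{eq:static} gives $M\le\calW^2+2\sigma^2\log n$.
No change of reference process can then lower the per-dimension MSD by more than $2\sigma^2(\log n)/d$.

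\section{Discussion}
We have shown that reflection brings the Schrödinger bridge strictly closer to optimal transport, in transport cost, for all positive Lipschitz densities on the cube at small noise.
It does the opposite at large noise, and for data on the vertices.
A comparison of the two methods at equal $\sigma$ thus measures a difference between their targets as well as between the algorithms.
For binary data, \eqref{eq:effective} gives the noise levels at which the target couplings agree.

Two extensions are left open.
Densities that blow up like a power of the distance to the boundary lie between our two cases, and we expect the sign to change at a critical exponent.
On a strictly convex domain, transport segments between distinct boundary points pass through the interior.
There we expect only the fixed points of the OT map to contribute to the gain at order $\sigma^3$.

\appendix
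\section{Theory and proofs}
\label{app:proofs}
This appendix proves Theorem~\ref{thm:main}.
Throughout, $\sigma\le1$, and $\rho_0,\rho_1$ are extended to $\Gamma$-invariant Lipschitz functions on $\bR^d$.
We write
\[
\calR(\sigma)=\calC-\frac{\calW^2}{2\sigma^2}-\frac{H_1-H_0}{2},
\]
and define $\calR^r$ in the same way from $\calC^r$.

\subsection{The optimal transport map}
\label{app:map}
Let $u$ and $T$ be as in Section~\ref{sec:background}, let $u^*$ be the convex conjugate of $u$, and put $A=\nabla^2u$.
The matrix $A$ is continuous and periodic, so \eqref{eq:MA} gives $cI\le A\le CI$.
Thus $T$ is a bi-Lipschitz diffeomorphism of $\bR^d$.
By uniqueness, the Kantorovich potentials
\[
v_0(x)=\tfrac12|x|^2-u(x),\qquad v_1(y)=\tfrac12|y|^2-u^*(y)
\]
are $\Gamma$-invariant.
Hence $T_i(x)=x_i$ whenever $x_i\in\bZ$.
Since $T_i$ increases strictly in $x_i$, the map $T$ sends $D$ onto $D$ and each face onto itself.
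As the gradient of a convex function, it is the OT map from $\pi_0$ to $\pi_1$, and $\int v_0\,d\pi_0+\int v_1\,d\pi_1=\calW^2/2$.
On a face, $A$ is block diagonal, with normal entry $a$ and a tangential block that we call $A'$.

We need a little more regularity.
For a unit vector $e$, take logarithms in \eqref{eq:MA} and subtract the equations at $x+\delta e$ and $x$.
The difference quotient $U=(u(\cdot+\delta e)-u)/\delta$ then satisfies
\[
|\operatorname{tr}(N_\delta\nabla^2U)|\le C,\qquad N_\delta(x)=\int_0^1\big(sA(x+\delta e)+(1-s)A(x)\big)^{-1}ds .
\]
The coefficients are elliptic and Hölder continuous, and $U$ is locally bounded, all uniformly in $\delta\in(0,1)$.
The interior $W^{2,p}$ estimate \citep[Theorem~9.11]{gilbarg2001} gives $A\in W^{1,p}_{\rm loc}$ for all $p<\infty$.
In particular, $A$ is Hölder continuous with exponent $3/4$.

The maps $T_t=(1-t)\operatorname{id}+tT$ also send $D$ onto $D$.
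The Wasserstein geodesic satisfies $\rho_t\circ T_t=\rho_0/\det((1-t)I+tA)$.
Its Fisher information on $D$ is therefore at most $C\int_D(|\nabla\rho_0|^2+|\nabla A|^2)$, uniformly in $t$.
Using this curve in \eqref{eq:dynamic}, and recalling that every admissible curve has $\iint|v_t|^2\rho_t\ge\calW^2$, we obtain
\begin{equation}\label{eq:Rr}
0\le\calR^r(\sigma)\le C\sigma^2 .
\end{equation}

\subsection{An explicit approximation of the reflected bridge}
Let
\[
\Delta(x,y)=\tfrac12|x-y|^2-v_0(x)-v_1(y)=u^*(y)-u^*(T(x))-x\cdot(y-T(x)),
\]
so that $\Delta(x,y)\ge c|y-T(x)|^2$ on $\bR^d\times\bR^d$.
On $D\times D$, define
\begin{equation}\label{eq:gamma}
\gamma(x,y)=\sqrt{\rho_0(x)\rho_1(y)}\,e^{(v_0(x)+v_1(y))/\sigma^2}k^r(x,y)
=\frac{\sqrt{\rho_0(x)\rho_1(y)}}{(2\pi\sigma^2)^{d/2}}\sum_{g\in\Gamma}e^{-\Delta(x,gy)/\sigma^2},
\end{equation}
and put $w=\Pi^r/\gamma$.

\begin{lemma}\label{lem:hellinger}
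$\int(\sqrt w-1)^2\,d\gamma=o(\sigma)$.
\end{lemma}
\begin{proof}
The first form in \eqref{eq:gamma} gives $\int\log w\,d\Pi^r=\calR^r$.
Since $(\sqrt w-1)^2\le w\log w-w+1$, the integral in the lemma is at most $\calR^r+\gamma(D\times D)-1$.
By \eqref{eq:Rr}, it suffices to show that $\gamma(D\times D)=1+o(\sigma)$.

By $\Gamma$-invariance, the sum in \eqref{eq:gamma} unfolds into an integral over $x\in\bR^d$ and $y\in D$.
Substitute $y=T(z)$ and $x=z+\sigma\xi$, and use \eqref{eq:MA} and Taylor's formula.
This gives
\[
\gamma(D\times D)=\int_D\rho_0(z)\int_{\bR^d}e^{b(z,\xi)}\,\calN(0,A(z)^{-1})(d\xi)\,dz,
\]
where
\[
b(z,\xi)=\frac12\log\frac{\rho_0(z+\sigma\xi)}{\rho_0(z)}-\int_0^1(1-s)\,\xi\cdot\big(A(z+s\sigma\xi)-A(z)\big)\xi\,ds .
\]
We have $|b|\le C\sigma^{3/4}(1+|\xi|^3)$ and $\max(1,e^b)\,e^{-\xi\cdot A(z)\xi/2}\le Ce^{-c|\xi|^2}$.
Hence $e^b-1-b$ contributes $O(\sigma^{3/2})$.

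In the linear term we may replace $b(z,\xi)$ by $\frac12(b(z,\xi)+b(z,-\xi))$.
This involves only second differences of $\log\rho_0$ and of $A$.
For a periodic $f\in W^{1,1}_{\rm loc}$, the norm $\|f(\cdot+\eta)+f(\cdot-\eta)-2f\|_{L^1(D)}$ is at most $C|\eta|$, and it is $o(|\eta|)$ by continuity of translations of $\nabla f$ in $L^1$.
Bound the Gaussian density by $Ce^{-c|\xi|^2}$, integrate in $z$, and apply dominated convergence in $\xi$.
This shows that the linear term is $o(\sigma)$.
\end{proof}

\subsection{The boundary layer}
For $x,y\in D$, put
\[
E_g=\frac{|x-gy|^2-|x-y|^2}{2\sigma^2}=\frac{\Delta(x,gy)-\Delta(x,y)}{\sigma^2}\ge0 .
\]
The effect of reflection on the kernel is described by
\[
\phi=\log\frac{k^r}{k}=\log\sum_ge^{-E_g},\qquad \psi=\sigma\,\partial_\sigma\phi=2e^{-\phi}\sum_gE_ge^{-E_g}.
\]
Both functions are nonnegative and at most $2\sum_{g\ne\mathrm{id}}(1+E_g)e^{-E_g}$, which is bounded uniformly in $\sigma\le1$.
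In particular,
\begin{equation}\label{eq:gauss}
\gamma\le C\sigma^{-d}e^{-\Delta(x,y)/\sigma^2}\le C\sigma^{-d}e^{-c|y-T(x)|^2/\sigma^2}.
\end{equation}
The corresponding functions on the half-line are, for $s,t\ge0$,
\[
q(s,t)=G(s-t)+G(s+t),\qquad \phi_0=\log(1+e^{-2st}),\qquad \psi_0=\frac{4st}{1+e^{2st}} .
\]
Note that $q=e^{\phi_0}G(s-t)$ and $\int_0^\infty q(s,t)\,dt=1$.

Near the face $F=\{x_1=0\}$, write $T(0,z)=(0,T'(z))$, evaluate $a$ and $A'$ at $(0,z)$, and use the coordinates
\[
x=\big(\sigma s/\sqrt a,\ z\big),\qquad y=\big(\sigma t\sqrt a,\ T'(z)+\sigma\zeta\big).
\]
Then $dx\,dy=\sigma^{d+1}ds\,dt\,dz\,d\zeta$.
The other faces are treated in the same way, and for $d=1$ the variables $z,\zeta$ are absent.
For $R>2$, let
\[
K_R^F=\big\{s,t\in[0,R],\ z\in[1/R,1-1/R]^{d-1},\ |\zeta|\le R\big\}.
\]
For fixed $R$ and small $\sigma$, these are disjoint subsets of $D\times D$.

On $K_R^F$, the reflection in $F$ has $E_g=2st$, and all other $g\ne\mathrm{id}$ contribute $o(1)$ in total.
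Thus $\phi\to\phi_0$ and $\psi\to\psi_0$ uniformly.
Since $A$ is block diagonal on $F$, we also have $y-T(x)=\sigma(\sqrt a\,(t-s),\zeta)+o(\sigma)$, so
\[
\Delta(x,y)/\sigma^2\to\tfrac12(t-s)^2+\tfrac12\,\zeta\cdot(A')^{-1}\zeta
\]
uniformly.
By \eqref{eq:MA}, $\sqrt{\rho_0\,(\rho_1\circ T)\det A'}=\rho_0/\sqrt a$ on $F$.
Therefore, uniformly on $K_R^F$,
\begin{equation}\label{eq:local}
d\gamma=(1+o(1))\,\sigma\,q(s,t)\,ds\,dt\;\nu_F(dz,d\zeta),\qquad
\nu_F=\frac{\rho_0(0,z)}{\sqrt a}\,\calN(0,A')(d\zeta)\,dz .
\end{equation}
The total masses of the measures $\nu_F$ add up to $\calB$.

\begin{lemma}\label{lem:layer}
Let $O_\sigma\ge0$ be uniformly bounded functions on $D\times D$ that converge to $O_0(s,t)$ uniformly on every $K_R^F$.
Assume that
\begin{equation}\label{eq:tail}
O_\sigma\,\gamma\le C\sigma^{-d}\exp\Big(-c\,\frac{|y-T(x)|^2+\dist(x,\partial D)^2}{\sigma^2}\Big).
\end{equation}
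Then $\int O_\sigma\,d\Pi^r=\sigma\calB\int_0^\infty\!\int_0^\infty O_0\,q\,ds\,dt+o(\sigma)$.
This applies to $O_\sigma=\phi$ and to $O_\sigma=\psi$.
\end{lemma}
\begin{proof}
A pair outside all the sets $K_R^F$ either has $|y-T(x)|+\dist(x,\partial D)\ge cR\sigma$, or has $x$ within $1/R$ of two faces.
By \eqref{eq:tail}, such pairs contribute at most $C\sigma(e^{-cR^2}+1/R)$ to $\int O_\sigma\,d\gamma$.
Use \eqref{eq:local} on the remaining pairs, and let $\sigma\to0$ and then $R\to\infty$.
This proves the formula with $\gamma$ in place of $\Pi^r$.

Next, $|w-1|\le2|\sqrt w-1|+(\sqrt w-1)^2$ and $\int O_\sigma^2\,d\gamma=O(\sigma)$.
Lemma~\ref{lem:hellinger} and the Cauchy--Schwarz inequality give $\int O_\sigma|w-1|\,d\gamma=o(\sigma)$.

It remains to check \eqref{eq:tail} for $\phi$ and $\psi$.
By the first inequality in \eqref{eq:gauss},
\[
(\phi+\psi)\gamma\le C\sigma^{-d}\sum_{g\ne\mathrm{id}}\Big(1+\frac{\Delta(x,gy)}{\sigma^2}\Big)e^{-\Delta(x,gy)/\sigma^2}
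\le C\sigma^{-d}\sum_{g\ne\mathrm{id}}e^{-c|gy-T(x)|^2/\sigma^2}.
\]
For $g\ne\mathrm{id}$, the distance $|gy-T(x)|$ is at least $|y-T(x)|$.
It is also at least $\dist(T(x),\partial D)\ge c\dist(x,\partial D)$.
Apply these bounds to half of the exponent; the other half keeps the sum bounded.
\end{proof}

Since $\psi_0q=4st\,G(s+t)$, its integral is $\frac23\int_0^\infty r^3G(r)\,dr=\kappa^r$.
Writing $\bar\phi=\iint\phi_0\,q$, we conclude that
\begin{equation}\label{eq:phipsi}
\int\phi\,d\Pi^r=\bar\phi\,\calB\,\sigma+o(\sigma),\qquad \int\psi\,d\Pi^r=\kappa^r\calB\,\sigma+o(\sigma).
\end{equation}

\subsection{The half-line problem}
Let $\Theta(v)=e^v-1-v\ge0$, and for $R\in[1,\infty]$ put
\[
\calE_R(\alpha,\beta)=\int_0^R\!\!\int_0^R\Theta\big(\alpha(s)+\beta(t)-\phi_0(s,t)\big)\,q(s,t)\,ds\,dt .
\]
For finite $R$, let $\lambda_R$ be the infimum over bounded $\alpha,\beta$.
Let $\lambda$ be the infimum of $\calE_\infty(\alpha,\alpha)$ over bounded, compactly supported $\alpha$.
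By dominated convergence, $\lambda$ is unchanged if $\alpha$ is also required to be continuous.

\begin{lemma}\label{lem:halfline}
We have $\lambda=\bar\phi-\kappa$, $\lim_{R\to\infty}\lambda_R=\lambda$, and $\lambda>0$.
\end{lemma}
\begin{proof}
The functional $\calE_R$ is convex and symmetric in $(\alpha,\beta)$, so we may take $\beta=\alpha$.
Put $h=e^\alpha-1$ on $[0,R]$ and $h=0$ elsewhere.
Write
\[
\theta(h)=h-\log(1+h),\qquad q_R(s)=\int_0^Rq(s,t)\,dt,\qquad e_R(s)=\int_0^RG(s+t)\,dt,
\]
and let $Q(h,h')=\iint h(s)h'(t)G(s-t)\,ds\,dt$, which is positive semidefinite.
Expanding $\Theta$ and using $e^{-\phi_0}q=G(s-t)=q-G(s+t)$ gives
\begin{equation}\label{eq:expand}
\calE_R(\alpha,\alpha)=\int_0^R\!\!\int_0^R\phi_0q-\int_0^Re_R+Q(h,h)+2\int_0^R\theta(h)\,q_R-2\int_0^Rh\,e_R .
\end{equation}
For $R=\infty$ we have $q_\infty=1$, $e_\infty=\bar\Phi$ and $\int_0^\infty\bar\Phi=1/\sqrt{2\pi}$.
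Comparing with \eqref{eq:kappa} gives $\lambda=\bar\phi-\kappa$.

Clearly $\lambda_R\le\lambda$.
For the converse, choose $\alpha$ with $\calE_R(\alpha,\alpha)\le\lambda_R+1/R$.
On $[0,R]$ we have $e_R\le q_R/2$ and $q_R\ge1/3$.
Also $h\le\frac32\theta(h)+C$.
Hence \eqref{eq:expand} gives $\int\theta(h)\le C$, uniformly in $R$.
Put $n_j=\int_j^{j+1}|h|$.
Since $\theta(|h|)\le\theta(h)$, Jensen's inequality gives $\sum_j\theta(n_j)\le C$, and so $\sum_jn_j^2\le C$.

For an integer $L$, let $h_L=h\mathbf 1_{[0,L]}$.
Then
\[
\sum_{L\ge1}|Q(h_L,h-h_L)|\le\sum_{i<j}(j-i)\,e^{-(j-i-1)^2/2}\,n_in_j\le C .
\]
For large $R$, some $L\in[R/4,R/2]$ therefore has $|Q(h_L,h-h_L)|\le C/R$.
It follows that $Q(h,h)\ge Q(h_L,h_L)-C/R$.
Moreover, $q_R\to1$ uniformly on $[0,R/2]$.
Since the $n_j$ are bounded, we also have $\int he_R-\int h_L\bar\Phi\to0$.
Thus \eqref{eq:expand} yields
\[
\calE_R(\alpha,\alpha)\ge\calE_\infty(\alpha\mathbf 1_{[0,L]},\alpha\mathbf 1_{[0,L]})-o(1)\ge\lambda-o(1),
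\]
and $\lambda_R\to\lambda$.

Finally, consider the alternating sum of $\alpha(s)+\beta(t)-\phi_0(s,t)$ over the corners of a rectangle in $[0,1]^2$.
Its value $\omega$ does not depend on $\alpha,\beta$, and it is nonzero for a set of rectangles of positive measure.
At one of the corners, $\Theta$ is at least $\Theta(-|\omega|/4)$.
Integrating over rectangles, and using that $q$ is bounded below on $[0,1]^2$, gives $\lambda\ge\lambda_1>0$.
\end{proof}

\begin{lemma}\label{lem:numbers}
$0.4746<\kappa<0.5048$. In particular, $0.027<\kappa^r-\kappa<0.058$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:halfline}, $\kappa<\bar\phi=\iint G(s-t)(1+v)\log(1+v)\,ds\,dt$, where $v=e^{-2st}\in(0,1]$.
The alternating series gives $(1+v)\log(1+v)\le v+v^2/2-v^3/6+v^4/12$.
In polar coordinates, with $b=2j-1$,
\[
J_j:=\sqrt{2\pi}\iint G(s-t)\,v^j\,ds\,dt=\int_0^{\pi/2}\frac{d\vartheta}{1+b\sin2\vartheta}=\frac{\operatorname{arccosh}b}{\sqrt{b^2-1}},
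\]
with $J_1=1$.
To six decimals, $J_2=0.623225$, $J_3=0.467941$ and $J_4=0.380173$.
Hence
\[
\sqrt{2\pi}\,\kappa<1+\tfrac12J_2-\tfrac16J_3+\tfrac1{12}J_4<1.26531,
\]
which gives the upper bound.

For the lower bound, put $m=1/\sqrt{2\pi}$ and $N=\int_0^\infty\bar\Phi^2=m-1/(2\sqrt\pi)$.
Use truncations of $h=\tau\bar\Phi$, $\tau>0$, in \eqref{eq:kappa}.
Since $\theta(h)\le h^2/2$ and $Q(h,h)\le m(\int h)^2$, we get $\kappa\ge m+2\tau N-\tau^2(N+m^3)$.
The best $\tau$ gives $\kappa\ge m+N^2/(N+m^3)>0.4746$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}
\begin{proof}
We prove (iii) first, then (ii), then (i).

By \eqref{eq:system}, there are bounded functions $f_0^*,f_1^*$ with $\Pi=e^{f_0^*(x)+f_1^*(y)-\phi}\,\Pi^r$.
We claim that
\begin{equation}\label{eq:variational}
\KL(\Pi^r\,\|\,\Pi)=\min_{f_0,f_1\text{ bounded}}\int\Theta\big(f_0(x)+f_1(y)-\phi(x,y)\big)\,d\Pi^r .
\end{equation}
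The functional is convex, and its value at $(f_0^*,f_1^*)$ is the left-hand side.
Its derivative there in a direction $(f_0,f_1)$ is $\int(f_0(x)+f_1(y))\,d(\Pi-\Pi^r)$.
This vanishes because the marginals agree, which proves \eqref{eq:variational}.

\emph{Upper bound in (iii).}
Fix a continuous, compactly supported $\alpha$.
Let $x_F,y_F$ be the projections of $x,y$ onto a face $F$, and set
\[
f_0(x)=\sum_F\alpha\Big(\frac{\dist(x,F)\sqrt{a(x_F)}}{\sigma}\Big),\qquad
f_1(y)=\sum_F\alpha\Big(\frac{\dist(y,F)}{\sigma\sqrt{a(T^{-1}(y_F))}}\Big).
\]
Then $O_\sigma=\Theta(f_0+f_1-\phi)$ is uniformly bounded, and it converges to $\Theta(\alpha(s)+\alpha(t)-\phi_0)$ uniformly on each $K_R^F$.
Also $O_\sigma\le C(|f_0|+|f_1|+\phi)$.
Wherever $f_0(x)$ or $f_1(y)$ is nonzero, we have $\dist(x,\partial D)\le C(\sigma+|y-T(x)|)$.
So \eqref{eq:tail} follows from \eqref{eq:gauss} and the corresponding bound for $\phi$.
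Lemma~\ref{lem:layer} and \eqref{eq:variational} give $\limsup\sigma^{-1}\KL(\Pi^r\,\|\,\Pi)\le\calB\,\calE_\infty(\alpha,\alpha)$.
Taking the infimum over $\alpha$ gives the upper bound $\lambda\calB$.

\emph{Lower bound in (iii).}
Fix $R>2$ and $\eta\in(0,1)$.
Call a pair $(z,\zeta)$ in the range of $K_R^F$ \emph{good} if $w\ge1-\eta$ for all $s,t\in[0,R]$.
We first show that the other pairs have $\nu_F$-measure $o(1)$.

Let $h_0,h_1$ be the functions in \eqref{eq:system} for $k^r$.
The integrals there extend them to $\Gamma$-invariant functions on $\bR^d$.
Each $e^{|\cdot|^2/(2\sigma^2)}h_j$ is a positive mixture of exponentials of linear functions, and is thus log-convex.
By \eqref{eq:gamma},
\[
\log w=\tfrac12\log\big(\rho_0(x)\rho_1(y)\big)+\frac{u(x)+u^*(y)}{\sigma^2}
-\log\big(e^{|x|^2/(2\sigma^2)}h_0(x)\big)-\log\big(e^{|y|^2/(2\sigma^2)}h_1(y)\big).
\]
Fix $(z,\zeta)$ and regard this as a function of $(s,t)\in(-R-1,R+1)^2$.
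It is even in each variable.
Since $\rho_0,\rho_1$ are Lipschitz and $u,u^*$ have bounded Hessians, it is the sum of a concave function, a fixed quadratic $C(s^2+t^2)$, and an error $O(R\sigma)$.

Concave functions that converge on a dense subset of an open convex set converge locally uniformly \citep[Theorem~10.8]{rockafellar1970}.
It follows that there is $\delta>0$ such that $(z,\zeta)$ is good whenever $\sigma\le\delta$ and
\[
\int_0^{R+1}\!\!\int_0^{R+1}(\sqrt w-1)^2\,ds\,dt\le\delta .
\]
Indeed, a sequence of counterexamples with $\delta\to0$ would have a subsequence along which $\log w\to0$ almost everywhere, and hence uniformly on $[0,R]^2$.
By Lemma~\ref{lem:hellinger} and \eqref{eq:local} on $K_{R+1}^F$, the displayed integral has $\nu_F$-integral $o(1)$ over the range of $(z,\zeta)$.
Markov's inequality now shows that the pairs that are not good have measure $o(1)$.

For fixed $(z,\zeta)$, the function $f_0^*$ depends only on $s$, and $f_1^*$ only on $t$.
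Since $|\Theta'|\le2(\Theta+1)$, we have $\Theta(v+v')\ge e^{-2|v'|}\Theta(v)-2|v'|$.
Together with $\phi=\phi_0+o(1)$, this gives
\[
\int_0^R\!\!\int_0^R\Theta(f_0^*+f_1^*-\phi)\,q\,ds\,dt\ge\lambda_R-o(1),
\]
uniformly in $(z,\zeta)$.
As $\Theta\ge0$, we may restrict the integral in \eqref{eq:variational} to the good part of the sets $K_R^F$.
By \eqref{eq:local},
\[
\liminf_{\sigma\to0}\frac{\KL(\Pi^r\,\|\,\Pi)}{\sigma}\ge(1-\eta)\,\lambda_R\sum_F\nu_F\big([1/R,1-1/R]^{d-1}\times\{|\zeta|\le R\}\big).
\]
Letting $\eta\to0$ and $R\to\infty$, and using Lemma~\ref{lem:halfline}, proves (iii).

\emph{Proof of (ii).}
By \eqref{eq:system}, $\log(\Pi/(\rho_0k))$ is a function of $x$ plus a function of $y$.
It therefore has the same integral under $\Pi$ and $\Pi^r$, so
\[
\calC=\int\log\frac{\Pi}{\rho_0k}\,d\Pi^r=\calC^r+\int\phi\,d\Pi^r-\KL(\Pi^r\,\|\,\Pi).
\]
Now (ii) follows from \eqref{eq:phipsi}, (iii) and $\bar\phi-\lambda=\kappa$.

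\emph{Proof of (i).}
By (ii) and \eqref{eq:Rr}, $\calR(\sigma)=K\sigma+o(\sigma)$ with $K=\kappa\calB$.
By \eqref{eq:dynamic}, the function $S(v)=v^{1/2}\calR(v^{1/4})$ is an infimum of affine functions of $v$.
It is thus concave, and $S(v)=Kv^{3/4}+o(v^{3/4})$.
Any supergradient of $S$ at $v$ lies between the slopes of the chords to $(1-\eta)v$ and $(1+\eta)v$.
Letting $v\to0$ and then $\eta\to0$ shows that it equals $(\frac34K+o(1))v^{-1/4}$.

Keep the coupling $\Pi$ of noise level $\sigma$ fixed, and define
\[
J(\sigma')=\int\log\frac{\Pi(x,y)}{\rho_0(x)G_{\sigma'}(x-y)}\,d\Pi-\frac{\calW^2}{2\sigma'^2}-\frac{H_1-H_0}{2}.
\]
This function is smooth.
By the minimality in \eqref{eq:static}, $J\ge\calR$, with equality at $\sigma$.
The derivative of $v^{1/2}J(v^{1/4})$ at $v=\sigma^4$ is therefore a supergradient of $S$, so
\[
\frac{\calR(\sigma)}{2\sigma^2}+\frac{J'(\sigma)}{4\sigma}=\frac{3K+o(1)}{4\sigma}.
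\]
Hence $J'(\sigma)=K+o(1)$.
Direct differentiation gives $\sigma J'(\sigma)=d-(M-\calW^2)/\sigma^2$, and the expansion of $M$ follows.

The same argument applies to the reflected bridge, with $K=0$ by \eqref{eq:Rr}.
Since $\log k^r=\log k+\phi$, the derivative has one more term, and we obtain
\[
d-\frac{M^r-\calW^2}{\sigma^2}-\int\psi\,d\Pi^r=o(\sigma).
\]
The expansion of $M^r$ follows from \eqref{eq:phipsi}, and the bounds on $\kappa^r-\kappa$ are Lemma~\ref{lem:numbers}.
\end{proof}

\end{document}
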